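# One-Dimensional Hierarchical Clustering: Subcubic Exact Solution, Near-Linear Approximation, and Hardness on the Circle

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A hierarchical clustering splits a data set recursively until only single points remain. Dasgupta [Das16] turned the search for a good hierarchy into an optimization problem, and Moseley and Wang [MW17] introduced the complementary revenue objective. Both problems are NP-hard for general similarities. Charikar et al. [CCNY18] studied points on a line whose similarity decreases with distance. They gave 1/2-approximations for the revenue and noted that an efficient exact algorithm is not obvious even there.

Herold [Her21] asked whether every such instance has an optimal *laminar* solution, one in which every cluster is an interval. He proved this for four points, reported a verification for five and six, and gave a dynamic program for the best laminar solution with a stated runtime of $O(n^4)$.

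In Section 3 we prove laminarity for every $n$. This makes the dynamic program exact, and prefix sums make it cubic. Our three main results go further.

- **Below cubic time.** An optimal hierarchy of $n$ points on a line can be computed in expected time $O(n^{3-\delta})$ for an absolute constant $\delta>0$ (Theorem 8).
- **Near-linear time.** For either objective, relative error $\varepsilon$ can be achieved deterministically in time $O(n\varepsilon^{-8}\log^6 n)$ (Theorem 12). For fixed $\varepsilon$, only a vanishing fraction of the similarities is read.
- **Only dimension one is easy.** The problem is strongly NP-hard for points on a circle, and hence in every dimension $d\ge2$ (Theorem 14).

The constant $\delta$ is very small and relies on the recent matrix algorithm of Alman and Vassilevska Williams [AV26]. In the hardness result the similarity function is part of the input.

For general similarities, known approximation factors are $O(\sqrt{\log n})$ for Dasgupta's objective [CC17, CKMM19] and $0.585$ for the revenue [AAV20]. The revenue has an approximation scheme if the weights are not mostly small [VCC+21]. If only consecutive points have nonzero similarity, our problem is average-case binary search with nonuniform costs. Cubic exact algorithms and linear-time constant-factor approximations are classical for such search problems [NBB+00, LMP02].

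Section 4 contains the two algorithms and Section 5 the hardness proof.

## 2 Definitions

Let $V$ be a set of $n\ge3$ points with symmetric weights $w_{xy}$, and put $w_{X,Y}=\sum_{x\in X,y\in Y}w_{xy}$ for disjoint $X,Y$. A *hierarchical clustering* (HC) is a rooted binary tree $T$ with leaf set $V$. Its *clusters* are the leaf sets of its nodes, and $T(x,y)$ is the smallest cluster containing $x$ and $y$. The objectives are
$$\mathcal F^-(T)=\sum_{\{x,y\}}w_{xy}|T(x,y)|,\qquad \mathcal F^+(T)=\sum_{\{x,y\}}w_{xy}\bigl(n-|T(x,y)|\bigr).$$
Their sum is independent of $T$, so minimizing $\mathcal F^-$ and maximizing $\mathcal F^+$ give the same *optimal* trees.

Write $xy|z$ if $z\notin T(x,y)$. Each triple is resolved in exactly one of three ways and, as used in [CCNY18],
$$\mathcal F^+(T)=\sum_{xy|z}w_{xy}.$$
Two facts follow. Every rooted subtree of an optimal tree is optimal for its leaf set [Her21, Lemma 2]. Also, *shifting* all weights by a constant preserves the difference in $\mathcal F^+$ between any two trees on the same set.

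For linearly ordered $V$, the weights are *Robinson* if
$$w_{xz}\le\min\{w_{xy},w_{yz}\}\qquad\text{for all }x<y<z.$$
They are *strictly Robinson* if the inequality is always strict. We write $X<Y$ if every point of $X$ precedes every point of $Y$. A tree is *laminar* if all its clusters are intervals of its leaf set.

In *$d$-dimensional Euclidean HC* we have $V\subset\mathbb R^d$ and $w_{xy}=f(\|x-y\|_2)$ for a non-increasing $f\colon\mathbb R_{\ge0}\to[0,1]$. The case $d=1$ is called *1D-HC*, and its weights are Robinson. Our algorithms work for all nonnegative Robinson weights. They receive the points in order. Reading a weight and performing an arithmetic operation or comparison on reals each take unit time.

## 3 Structural properties of 1D-HC

In this section the weights are Robinson and may be negative, so we can shift them freely.

### 3.1 Detaching and inserting points

Let $T$ be an HC of $S\subseteq V$. For $X\subseteq S$, the restriction $T|X$ is the tree on $X$ that resolves triples as $T$ does. We write $(T_1,T_2)$ for two trees joined under a new root, ignoring an empty part. Define
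$$T^X=\bigl(T|X,\;T|(S\setminus X)\bigr),\qquad \ell_T(X)=\mathcal F^+(T)-\mathcal F^+(T^X).$$
Thus $\ell_T(X)$ is the loss from detaching $X$. It is nonnegative if $T$ is optimal.

Now let $y\notin S$ with $\min S<y<\max S$. Its *neighbours* are its predecessor and successor in $S$. Let $T+y$ arise from $T$ by making $y$ the sibling of the smallest cluster containing both neighbours. Define
$$\psi_T(y)=\mathcal F^+(T+y)-\mathcal F^+\bigl((T,y)\bigr).$$
Both $\ell_T$ and $\psi_T$ are invariant under shifts.

**Lemma 1.** *Let $T=(T_C,T_D)$, where the subtrees have leaf sets $C,D$ and $w_{C,D}=0$. If $X\subseteq C$ and both neighbours of $y$ lie in $C$, then*
$$\ell_T(X)=\ell_{T_C}(X)+|D|\,w_{X,C\setminus X}+|X|\,w_{X,D},\qquad \psi_T(y)=\psi_{T_C}(y)+|D|\,w_{y,C}.$$

*Proof.* Triples inside $C$ contribute $\ell_{T_C}(X)$ to $\ell_T(X)$. The only other triples that change have $x\in X$, $k\in C\setminus X$, $l\in D$, and each loses $w_{xk}-w_{kl}$. Since $w_{C\setminus X,D}=-w_{X,D}$, the first identity follows.

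Triples inside $C\cup\{y\}$ contribute $\psi_{T_C}(y)$ to $\psi_T(y)$. The only others that change consist of $y$, $k\in C$, $l\in D$, and each gains $w_{yk}-w_{kl}$. □

### 3.2 Insertions pay for detachments

**Lemma 2.** *Let $T=(T_C,T_D)$ with $C<D$. Let $X$ be an interval of $C\cup D$, and put $X'=X\cap C$ and $X''=X\cap D$. Then $\ell_T(X)\le\ell_T(X')+\ell_T(X'')$.*

*Proof.* We show that each triple contributes a nonnegative amount to
$$\mathcal F^+(T)+\mathcal F^+(T^X)-\mathcal F^+(T^{X'})-\mathcal F^+(T^{X''}).$$
On a triple avoiding $X''$, the tree $T$ agrees with $T^{X''}$, and $T^X$ agrees with $T^{X'}$. Such a triple contributes zero, as does one avoiding $X'$.

Consider $x\in X'$, $z\in X''$ and a third point $k$, say in $C$. If $k\in X'$, all four trees have $kx|z$. Otherwise $k<x<z$, and the contribution is $w_{kx}+w_{xz}-w_{kz}-w_{kx}\ge0$. □

**Lemma 3.** *Let $S=X_1\cup\dots\cup X_p$ with nonempty parts, and let $y_1,\dots,y_{p-1}\in V$ satisfy $X_1<y_1<X_2<\dots<y_{p-1}<X_p$. Then*
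$$\sum_{s=1}^p\frac{w_{X_s,S\setminus X_s}}{|X_s|}\le\sum_{s=1}^{p-1}w_{y_s,S},\tag{1}$$
*with strict inequality if $p\ge2$ and $w$ is strictly Robinson. If an HC $T$ of $S$ is both optimal and laminar, then also*
$$\sum_{s=1}^p\frac{\ell_T(X_s)}{|X_s|}\le\sum_{s=1}^{p-1}\psi_T(y_s).\tag{2}$$

*Proof.* Fix $k\in X_u$. The average of $w_{xk}$ over $x\in X_s$ is at most $w_{y_sk}$ if $s<u$, and at most $w_{y_{s-1}k}$ if $s>u$. Each separator is used exactly once. Summing over $k$ gives (1), including the strict version.

We prove (2) by induction on $|S|$. Both sides vanish for $|S|=1$. Otherwise write $T=(T_C,T_D)$ with $C<D$, and shift so that $w_{C,D}=0$.

If a part meets both $C$ and $D$, replace it by its two intersections with them. By Lemma 2 and $\ell_T\ge0$, this does not decrease the left side of (2). The parts inside $C$ are separated by exactly those $y_s$ whose neighbours both lie in $C$. Summing over these parts $X$ and separators $y$, we obtain from Lemma 1, induction and (1) that
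$$\sum_X\frac{\ell_T(X)}{|X|}=\sum_X\frac{\ell_{T_C}(X)+|D|\,w_{X,C\setminus X}}{|X|}+w_{C,D}\le\sum_y\bigl(\psi_{T_C}(y)+|D|\,w_{y,C}\bigr)=\sum_y\psi_T(y).$$
The same holds for $D$. A separator between $C$ and $D$ has $\psi_T(y)=0$. Adding the two inequalities gives (2). □

### 3.3 Laminarity for any number of points

**Theorem 4.** *For Robinson weights some optimal HC is laminar. For strictly Robinson weights, such as a Gaussian kernel on distinct reals, every optimal HC is laminar.*

*Proof.* Number the points $1,\dots,n$. The weights $w_{xy}-\zeta|x-y|$ are strictly Robinson for $\zeta>0$, and there are finitely many trees. Letting $\zeta\to0$, it suffices to prove the second statement.

We use induction, the case of at most two points being trivial. Let $T=(T_A,T_B)$ be optimal. Then $T_A$ and $T_B$ are optimal, and hence laminar on $A$ and $B$. Shift so that $w_{A,B}=0$.

A *run* is a maximal interval of $V$ contained in $A$ or in $B$. If there are two runs, $T$ is laminar. Suppose there are at least three. Call a run *inner* if it is neither the first nor the last.

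For each run $X$ we define a competing tree $\widehat T_X$. We describe it for $X\subseteq A$, the other case being symmetric. If $X$ is not inner, let $\widehat T_X=T^X$. If $X$ is inner, remove it from $T$ and attach $T|X$ as the sibling of the smallest cluster of $T_B$ containing the two points adjacent to $X$.

For inner $X$, the trees $\widehat T_X$ and $T^X$ differ only on triples with exactly one point $x\in X$. Those with two points in $B$ gain $\psi_{T_B}(x)$ in total. Those with $k\in A\setminus X$ and $l\in B$ gain $w_{xl}-w_{kl}$ each. The others are unchanged. Using $w_{A\setminus X,B}=-w_{X,B}$, we get
$$\mathcal F^+(\widehat T_X)-\mathcal F^+(T^X)=\sum_{x\in X}\bigl(\psi_{T_B}(x)+|A|\,w_{x,B}\bigr).$$

Lemma 1 gives $\mathcal F^+(T)-\mathcal F^+(T^X)$ for every run. After division by $|X|$, its last terms sum to $w_{A,B}=0$ on each side. Therefore
$$\sum_{X\text{ run}}\frac{\mathcal F^+(\widehat T_X)-\mathcal F^+(T)}{|X|}=\Delta(A,B)+\Delta(B,A),$$
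where
$$\Delta(A,B)=\sum_{\substack{Y\subseteq B\\\text{inner run}}}\frac1{|Y|}\sum_{y\in Y}\bigl(\psi_{T_A}(y)+|B|\,w_{y,A}\bigr)-\sum_{\substack{X\subseteq A\\\text{run}}}\frac{\ell_{T_A}(X)+|B|\,w_{X,A\setminus X}}{|X|}.$$

The inner runs of $B$ are exactly the runs between consecutive runs of $A$. Choose a uniformly random separator from each, apply (1) and (2) to $T_A$, and take expectations. This gives $\Delta(A,B)\ge0$, strictly if $A$ has at least two runs. The same holds with $A$ and $B$ exchanged.

One side has at least two runs. Hence some $\widehat T_X$ is better than $T$, a contradiction. □

## 4 Algorithms

Let $V=\{1,\dots,n\}$ and $(i,j]=\{i+1,\dots,j\}$.

### 4.1 Exact solution in subcubic time

Let $W(i,j)$ be the total weight of the pairs inside $(i,j]$. Prefix sums give all these values in $O(n^2)$ time. Let $R(i,j)$ be the optimal revenue of $(i,j]$. By Theorem 4, $R(i,i+1)=0$ and
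$$R(i,j)=\max_{i<k<j}\bigl\{R(i,k)+R(k,j)+(j-k)W(i,k)+(k-i)W(k,j)\bigr\}.\tag{3}$$

The terms $jW(i,k)$ and $iW(k,j)$ depend on all three indices, so a fast max-plus product does not apply directly. The expression being maximized has the form
$$\varphi_k(i,j)=a_{ik}+j\,a'_{ik}+b_{kj}+i\,b'_{kj}.\tag{4}$$
We handle it with two known results.

**Theorem 5** ([AV26, Theorem 3]). *For every $\theta<0.1204$ and $q>0$ there is a $\gamma>0$ with the following property. If $D\le N^\theta$, then matrices $X\in\mathbb Z^{N\times D}$ and $Y\in\mathbb Z^{D\times N}$ with entries of absolute value $N^{O(1)}$ can be preprocessed in $O(N^2/D^\gamma)$ time, so that any entry of $XY$ can be computed in $O(D^q)$ time.*

**Theorem 6** ([Chz93]). *Given $N$ planes in $\mathbb R^3$ and $1\le r\le N$, one can subdivide $\mathbb R^3$ in $O(Nr^2)$ time into $O(r^3)$ possibly unbounded simplices, such that the interior of each meets at most $N/r$ of the planes.*

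#### 4.1.1 Comparing many splits at once

The next lemma adapts known techniques to (4). Comparing two middle indices at a time is due to Fredman [Fre76], and treating such comparisons geometrically to Chan [Cha10]. We count improving indices as in [CVX22, AV26] and scan in random order as in [Cha99].

**Lemma 7.** *There is a constant $\eta>0$ with the following property. Let $I,J$ be sets of $N$ integers, let $|K|=m=\lfloor N^{1/100}\rfloor$, and let the coefficients in (4) be given. Then a maximizer $k\in K$ of $\varphi_k(i,j)$ can be found for all $(i,j)\in I\times J$ in total expected time $O(N^2m^{1-\eta}\log N)$.*

*Proof.* We may assume that $N$ is large. Take $\gamma$ from Theorem 5 for $\theta=0.11$ and $q=1/22$, and put
$$\eta=\min\{\gamma,1/4\},\qquad r=m^3,\qquad D=m^{11},\qquad t=\lceil m^\eta\rceil.$$

*Comparing two indices.* Fix distinct $k,k'\in K$. Then $\varphi_{k'}(i,j)-\varphi_k(i,j)=h_i(p_j)$, where
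$$h_i(z)=(a_{ik'}-a_{ik})+(a'_{ik'}-a'_{ik})z_1+z_2+iz_3,\qquad p_j=(j,\;b_{k'j}-b_{kj},\;b'_{k'j}-b'_{kj}).$$
Apply Theorem 6 to the planes $h_i=0$. Assign to each $j$ a simplex containing $p_j$, together with the face of that simplex whose relative interior contains $p_j$. This divides $J$ into $O(r^3)$ classes.

Mark $(i,j)$ if the plane $h_i=0$ meets the interior of the simplex assigned to $j$. Otherwise $h_i$ has constant sign, possibly zero, on the relative interior of each face of that simplex. The sign of $h_i(p_j)$ then depends only on $i$ and the class of $j$.

Over all choices of $k,k'$, at most $m^2N^2/r=N^2/m$ marks are made. Locating the points and computing the signs by brute force takes $O(m^2Nr^3)\le O(N^2)$ time. We solve all marked pairs by scanning $K$, again in $O(N^2)$ time.

*Counting better indices.* Split $K$ into $t$ groups of size at most $\lceil m/t\rceil$. For each $k\in K$ and each group $G$, form $0/1$ matrices $X,Y$. Their inner indices are the pairs $(k',c)$, where $k'\in G\setminus\{k\}$ and $c$ is a class for the comparison of $k$ with $k'$.

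Set $Y[(k',c),j]=1$ if $j\in c$. Set $X[i,(k',c)]=1$ if the plane $h_i=0$ misses the interior of the simplex of $c$ and $h_i$ is positive on the points of $c$. For every unmarked pair,
$$(XY)[i,j]=\bigl|\{k'\in G:\varphi_{k'}(i,j)>\varphi_k(i,j)\}\bigr|.$$
There are $O(m^{10})$ inner indices, and we pad their number to $D$. Building and preprocessing all $mt$ matrix pairs takes time
$$O\bigl(mt(ND+N^2/D^\gamma)\bigr)=O(N^2m^{1-\eta}).$$
Each count then costs $O(D^{1/22})=O(\sqrt m)$.

*Finding the maximum.* For each unmarked pair, visit the groups in uniformly random order and maintain the best index $k$ seen so far. Scan the first group. Scan a later group only if its count for $k$ is positive. This always finds a maximizer.

The $s$-th group is scanned only if its maximum exceeds those of all earlier groups, which has probability at most $1/s$. The expected time per pair is therefore $O(t\sqrt m+(m/t)\log N)=O(m^{1-\eta}\log N)$. □

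#### 4.1.2 Correctness and runtime

**Theorem 8.** *There is a constant $\delta>0$ and a randomized algorithm that always returns an optimal HC for Robinson weights and runs in expected time $O(n^{3-\delta})$. In particular, this holds for 1D-HC.*

*Proof.* We evaluate (3) blockwise, in the spirit of Valiant's parser [Val75]. Split $\{0,\dots,n\}$ into consecutive blocks of size $N=\lceil\sqrt n\rceil$, the last possibly smaller. Process the block pairs $I\le J$ by increasing distance, in two steps each.

1. Cover each block strictly between $I$ and $J$ by $\lceil N/m\rceil$ subsets $K$ of size $m$. Apply Lemma 7 to each, padding $J$ with dummy indices if necessary. The required values $R(i,k)$ and $R(k,j)$ belong to earlier block pairs.
2. Go through the pairs $i<j$ in $I\times J$ by increasing $j-i$. Try all splits $k\in I\cup J$ directly and compare with the results of step 1. The required values belong to earlier block pairs or to shorter intervals.

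This evaluates (3) exactly, and the stored maximizers give an optimal tree. Step 1 takes total expected time
$$O\bigl((n/N)^3(N/m)\,N^2m^{1-\eta}\log n\bigr)=O(n^{3-\eta/200}\log n).$$
Step 2 takes $O(n^2N)=O(n^{2.5})$ time. We can take $\delta=\eta/300$. □

### 4.2 Approximation in near-linear time

Fix $0<\varepsilon\le1/6$. For $1\le g<n$, *gap* $g$ lies between the points $g$ and $g+1$. For a set $P$ of gaps, $\operatorname{cut}(P)$ is the total weight of the pairs separated by at least one gap of $P$. Put
$$c(i,g,j)=w_{(i,g],(g,j]}.$$
Splitting $(i,j]$ at $g$ contributes $(j-i)\,c(i,g,j)$ to $\mathcal F^-$. We will estimate these contributions and allow only a few gaps in each cluster.

**Lemma 9.** *In $O(\varepsilon^{-2}\log^2n)$ time one can compute a number $\tilde c(i,g,j)$ between $c(i,g,j)$ and $(1+\varepsilon)^2c(i,g,j)$.*

*Proof.* The summand $w_{g+1-a,\,g+b}$ is non-increasing in both $a\ge1$ and $b\ge1$. Round $a$ and $b$ down to the grid $\{\lceil(1+\varepsilon)^r\rceil:r\ge0\}$. The resulting sum $\tilde c$ is at least $c$ and is constant on each of $O(\varepsilon^{-2}\log^2n)$ rectangles.

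The rounded value $\bar a$ is at least $\lceil a/(1+\varepsilon)\rceil$. So every non-increasing $u\ge0$ satisfies
$$\sum_{a=1}^p u(\bar a)\le\int_0^p u\bigl(\lceil z/(1+\varepsilon)\rceil\bigr)\,dz\le(1+\varepsilon)\sum_{a=1}^p u(a).$$
Apply this once in each coordinate. □

For each power of two $b\le n$, divide the gaps into *blocks* $(\beta,\beta+b]$, where $\beta$ is a multiple of $b$. We define a map $\rho_b$ that sends each gap to a gap of the same block. In a given block, let $g^*$ minimize $w_{g,g+1}$, and let $\mu$ be the minimum.

- A gap with $w_{g,g+1}\ge n^2\mu$ is *expensive*. We set $\rho_b(g)=g^*$.
- Any other gap is *cheap* and satisfies $0<\mu\le c(\beta,g,n)\le n^4\mu$. Group the cheap gaps by $\lfloor\log_{1+\varepsilon}(\tilde c(\beta,g,n)/\mu)\rfloor$, and let $\rho_b(g)$ be the rightmost gap in the group of $g$.

Each block has $O(\varepsilon^{-1}\log n)$ images, and $\rho_1$ is the identity. Every cheap gap satisfies
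$$\rho_b(g)\ge g,\qquad c(\beta,\rho_b(g),n)\le(1+\varepsilon)^3c(\beta,g,n).\tag{5}$$

For real $0<s\le n$, let $b(s)$ be the largest power of two not exceeding $\max\{1,\varepsilon^2s\}$. Let $G(s)$ be the union of the images of all $\rho_b$ with $b\ge b(s)$. These sets shrink as $s$ grows.

Call a laminar HC *restricted* if every cluster of size $s\ge2$ is split at a gap of $G(s/2)$. The algorithm returns a restricted HC of minimum estimated cost $\sum(j-i)\,\tilde c(i,g,j)$.

#### 4.2.1 Correctness

**Lemma 10.** *Let the gaps $g_1<\dots<g_p$ lie in pairwise disjoint blocks of lengths $b_1,\dots,b_p$. Replacing each $g_s$ by $\rho_{b_s}(g_s)$ multiplies $\operatorname{cut}(\{g_1,\dots,g_p\})$ by at most $(1+\varepsilon)^3$.*

*Proof.* First move only the cheap gaps. Call the resulting positions $g'_s\ge g_s$, and put $g_0=g'_0=0$. The order is preserved. Charging each pair to the first gap that separates it, the new cut weight is
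$$\sum_s c(g'_{s-1},g'_s,n)\le\sum_s c(g_{s-1},g'_s,n).$$
If $g_s$ is cheap, its block $(\beta,\beta+b_s]$ has $\beta\ge g_{s-1}$. By (5),
$$c(g_{s-1},g'_s,n)=w_{(g_{s-1},\beta],(g'_s,n]}+c(\beta,g'_s,n)\le(1+\varepsilon)^3c(g_{s-1},g_s,n).$$
The same bound is trivial for an unmoved gap. So this phase costs at most the claimed factor.

Now move the expensive gaps one at a time. Deleting $g$ reunites the pair $\{g,g+1\}$ and saves at least $n^2\mu$. Inserting $g^*$ separates at most $n^2$ pairs, each of weight at most $\mu$. Hence the cut weight does not increase. □

A gap that splits a large cluster may move far, and this can enlarge the small clusters next to it. To prevent this, we keep a sequence of increasingly accurate copies of each gap.

**Lemma 11.** *Some restricted HC has cost $\mathcal F^-$ at most $(1+O(\varepsilon))\,\mathrm{OPT}^-$, where $\mathrm{OPT}^-$ is the minimum over all HCs.*

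*Proof.* Take a laminar optimal tree from Theorem 4. For an integer $t\ge0$, let $P_t$ be the set of gaps at which it splits a cluster of size greater than $t$. As in the level decomposition of [CC17],
$$\mathrm{OPT}^-=\sum_{t\ge0}\operatorname{cut}(P_t).$$
For $t\ge1$, the set $P_t$ divides $V$ into parts of size at most $t$.

*Thinning.* Put $Q_t=\emptyset$ for $t\ge n$. For $t=n-1,\dots,0$, extend $Q_{t+1}$ to a maximal subset $Q_t\subseteq P_t$ with pairwise distances at least $\varepsilon(t+1)$. Every gap of $P_t$ is within $\varepsilon(t+1)$ of $Q_t$. For $t\ge1$, the parts of $Q_t$ therefore have size at most $t+2\varepsilon(t+1)$.

For real $\tau>0$ write $Q_\tau=Q_{\lfloor\tau\rfloor}$. Its gaps have pairwise distances at least $\max\{1,\varepsilon\tau\}$. It contains all gaps if $\tau<1$, and its parts have size at most $(1+4\varepsilon)\tau$ if $\tau\ge1$. Since the sets are nested, each gap has a number $h(g)\in[1,n]$ such that $g\in Q_\tau$ exactly when $\tau<h(g)$.

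*Copying.* For each gap $g$ and integer $r\ge0$, place a copy of *height* $s=\varepsilon^rh(g)$ at the gap $\rho_{b(s)}(g)$. Let $Z_\tau$ be the set of positions of the copies with height in $(\tau,\tau/\varepsilon]$.

Each gap of $Q_\tau$ has exactly one such copy, and other gaps have none. The blocks used for these copies have length at most $\max\{1,\varepsilon\tau\}$, so none contains two gaps of $Q_\tau$. Any two blocks are nested or disjoint, so these blocks are disjoint. Lemma 10 gives
$$\operatorname{cut}(Z_\tau)\le(1+\varepsilon)^3\operatorname{cut}(Q_\tau).$$
Each gap moves by at most $\varepsilon\tau$. Thus $Z_\tau$ contains all gaps if $\tau<1$, and its parts have size at most $(1+6\varepsilon)\tau$ if $\tau\ge1$.

Let $h'(g)$ be the greatest height of a copy placed at $g$. Then $\{g:h'(g)>\tau\}=\bigcup_{r\ge0}Z_{\tau/\varepsilon^r}$. By subadditivity of $\operatorname{cut}$,
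$$\begin{aligned}\sum_{x<y}w_{xy}\max_{x\le g<y}h'(g)&=\int_0^\infty\operatorname{cut}(\{g:h'(g)>\tau\})\,d\tau\\&\le\sum_{r\ge0}\varepsilon^r\int_0^\infty\operatorname{cut}(Z_\tau)\,d\tau\le\frac{(1+\varepsilon)^3}{1-\varepsilon}\,\mathrm{OPT}^-.\end{aligned}\tag{6}$$

*Building the tree.* Starting with $V$, split every interval at a gap of maximum $h'$. Suppose a cluster of size $s\ge2$ is split at $g$, and let $\tau=h'(g)$. No gap inside this cluster belongs to $Z_\tau$. Hence $\tau\ge1$ and $s\le(1+6\varepsilon)\tau\le2\tau$.

It follows that $g\in G(\tau)\subseteq G(s/2)$, so the tree is restricted. It also follows that its cost is at most $1+6\varepsilon$ times the left side of (6). □

#### 4.2.2 Runtime

**Theorem 12.** *For nonnegative Robinson weights and $0<\varepsilon<1$, one can deterministically compute in $O(n\varepsilon^{-8}\log^6n)$ time a laminar HC $T$ with*
$$\mathcal F^-(T)\le(1+\varepsilon)\,\mathrm{OPT}^-\qquad\text{and}\qquad\mathcal F^+(T)\ge(1-\varepsilon)\,\mathrm{OPT}^+.$$
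*Both optima are taken over all HCs.*

*Proof.* It suffices to achieve error $O(\varepsilon)$ for $\varepsilon\le1/6$ and rescale. By Lemma 9, all maps $\rho_b$ can be computed in $O(n\varepsilon^{-2}\log^3n)$ time. There are $O(\log n)$ distinct sets $G(s)$, which we store as sorted lists.

Use an interval dynamic program whose states are the intervals $(i,j]$ with $i,j\in G((j-i)/2)\cup\{0,n\}$. A state may be split at any gap $g\in G((j-i)/2)$ inside it, at estimated cost $(j-i)\,\tilde c(i,g,j)$. Both children are again states. Singletons have value zero, and other states without an allowed split have value infinity. This finds a restricted tree $T$ of minimum estimated cost. Lemmas 9 and 11 give $\mathcal F^-(T)\le(1+O(\varepsilon))\,\mathrm{OPT}^-$.

Consider the states with $2^a\le j-i<2^{a+1}$. Each lies in one of $O(n/2^a)$ windows of length $2^{a+2}$. A window meets $O(\varepsilon^{-2}+\log n)$ blocks of length at least $b(2^{a-1})$. It therefore contains $O(\min\{2^a,\kappa\})$ usable gaps, where $\kappa=\varepsilon^{-3}\log^2n$. The total number of transitions is
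$$O\Bigl(\sum_a\frac n{2^a}\min\{2^a,\kappa\}^3\Bigr)=O(n\kappa^2).$$
Each takes $O(\varepsilon^{-2}\log^2n)$ time, which gives the stated runtime.

Finally, let $W$ be the total weight. A tree with randomly permuted leaves has expected revenue $(n-2)W/3\ge nW/9$. Since $\mathcal F^-+\mathcal F^+=nW$, we get $\mathrm{OPT}^-\le8\,\mathrm{OPT}^+$. The additive error of $T$ is the same for both objectives, so it is also $O(\varepsilon)\,\mathrm{OPT}^+$. □

## 5 Hardness on the circle

On a circle, two groups on opposite sides of a short arc can be tied together along the rest of the circle. Points in the arc can then alternate between clusters. We use this to encode Max-Cut, passing through a problem with three labels as in the hardness proof for three-terminal cuts [DJP+94].

### 5.1 A labelling problem

For the labels $A,B,C$, define a symmetric function $\pi$ by
$$\pi(p,p)=3,\qquad\pi(A,B)=1,\qquad\pi(A,C)=\pi(B,C)=0.$$

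**Lemma 13.** *From a graph on $\nu$ vertices one can construct, in polynomial time, $6\nu$ items at distinct positive integer positions, integers $U_x(p)$, and integers $J(x,y)>6\nu$ with the following properties. All numbers are polynomially bounded, and $J$ is a non-increasing function of distance. Every labelling $\lambda$ that maximizes*
$$\Phi(\lambda)=\sum_xU_x(\lambda_x)+\sum_{\{x,y\}}J(x,y)\,\pi(\lambda_x,\lambda_y)$$
*yields a maximum cut of the graph.*

*Proof.* For each vertex $v\in\{1,\dots,\nu\}$, create a block of items $x_{v,1},\dots,x_{v,6}$. Place $x_{v,i}$ at $20s_v+i$, where $s_v=2\nu^2v+v^2$. A positive difference $s_u-s_v$ determines $u-v$ and $u^2-v^2$, hence $u$ and $v$. So different pairs of blocks have disjoint ranges of distances.

Number the pairs of blocks $r=1,2,\dots$ by decreasing distance, and set $J=6\nu+2r$ between the blocks of pair $r$. If $v<u$ are adjacent in the graph, decrease $J(x_{v,1},x_{u,6})$ by one. This is the unique farthest pair of items of those blocks. Inside a block set $J=6\nu+\nu^2$, and add a number $\Gamma>0$ for consecutive items. Then $J$ is a non-increasing function of distance.

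Let $(c_1,\dots,c_7)=(A,B,C,A,B,C,A)$. A large penalty in $U$ restricts $x_{v,i}$ to the labels $c_i$ and $c_{i+1}$, which we encode as bits $0$ and $1$. For consecutive items with bits $t,t'$, the function $\pi$ is an affine function plus a multiple of $tt'$. The coefficient of $tt'$ is
$$\pi(c_i,c_{i+1})+\pi(c_{i+1},c_{i+2})-\pi(c_i,c_{i+2})-3\in\{-2,-4\}.$$
Since $[t\ne t']=t+t'-2tt'$, integer terms in $U$ turn the added term $\Gamma\pi$ into $\Gamma[t\ne t']$ or $2\Gamma[t\ne t']$.

For large $\Gamma$, the bits therefore alternate in each block, whose labels must be
$$(B,B,A,A,C,C)\qquad\text{or}\qquad(A,C,C,B,B,A).$$
Write $\sigma_v=0$ for the first pattern and $\sigma_v=1$ for the second. Both patterns use every label twice. Hence the parts of $J$ that are constant on a block or a pair of blocks contribute a constant.

What remains for an edge $v<u$ is $-\pi(\lambda_{x_{v,1}},\lambda_{x_{u,6}})=-\sigma_u-2\sigma_u\sigma_v$. Adding $\sigma_v+2\sigma_u$ through $U$ turns this into $[\sigma_u\ne\sigma_v]$. So $\Phi$ is a constant plus the size of the cut $\sigma$.

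It suffices to take $\Gamma$ larger than the range of the terms other than the $\Gamma$-terms and the penalty. We then take the penalty larger than the range of all other terms. Both numbers are polynomial in $\nu$. □

### 5.2 From labellings to hierarchies

**Theorem 14.** *Computing an optimal HC is NP-hard for distinct rational points on a circle in $\mathbb R^2$, with a non-increasing step function $f$ given in the input. This holds even if the weights are polynomially bounded integers up to a common factor. Thus, unless $\mathrm P=\mathrm{NP}$, neither objective has a fully polynomial approximation scheme in any dimension $d\ge2$.*

*Proof.* Take the instance of Lemma 13, normalized so that $U_x(C)=0$. We first use arc distance on the circle $\mathbb R/30\mathbb Z$, and allow coincident points and weights above one. The integers $m,K,M,H$ are chosen in this order, each polynomially bounded in $\nu$, with $M$ even.

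*Points.* Let $P$ be the largest item position and $\xi=1/(20P)$. Place an item of position $p$ at $(P+p)\xi\in(0.05,0.1]$. Place a set $Z$ of $m$ points at $0$. The items and the points of $Z$ are *light*.

For $z\in Z$ and the $q$-th item $x$ from the left, put $J(z,x)=6\nu+1-q$. Every distance from $Z$ to an item exceeds every distance between items. So $J$ remains non-increasing in distance.

There are also three *heavy* groups.

- Group $B$ consists of $M$ points at $-6$.
- Group $C$ consists of $M$ points at $3$.
- Group $A$ consists of $M/2$ points at $5$, $M/2$ points at $-7\equiv23$, and a chain of points with spacing $\xi/2$ along the arc from $5$ to $23$.

The number of chain points does not depend on $M$.

*Weights.* Choose $m>2\max|U_x(p)|$. For each item define $a(x)$ and $b(x)$ by
$$2a(x)+b(x)=U_x(A)+3mJ(z,x),\qquad a(x)+2b(x)=U_x(B)+3mJ(z,x).\tag{7}$$
Then $b(x)=mJ(z,x)+(2U_x(B)-U_x(A))/3$ decreases from left to right. For $z\in Z$, put $b(z)=\max_xb(x)$, and choose a common integer $a(z)$ so negative that
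$$2a(z)+b(z)<-109\nu^2\qquad\text{and}\qquad a(z)+2b(z)<-109\nu^2.\tag{8}$$
By separating positive and negative increments, write $2a=u+v$, where $u$ is non-increasing and $v$ is non-decreasing along the light points.

Specify $f$ as follows, identifying light points $x,y$ with their coordinates.

| Distance | Value of $f$ |
|---|---|
| at most $\xi/2$ | $H$ |
| $\lvert x-y\rvert>0$ | $M\,J(x,y)$ |
| $1$ | $16K$ |
| $2$ | $15K$ |
| $3-x$ | $14K$ |
| $5-x$ | $13K+v(x)$ |
| $6+x$ | $12K+b(x)$ |
| $7+x$ | $11K+u(x)$ |
| at least $8$ | $0$ |

At any other distance use the value at the next larger specified distance. Take $K$ larger than twice every $|u(x)|,|v(x)|,|b(x)|$, take $M\ge16K$, and take $H$ larger than $n^3$ times every other value. Then $f$ is non-increasing.

*The groups are clusters.* The pairs of weight $H$ form a graph whose components are $A,B,C,Z$ and the single items. Suppose some component $Y$ is not a cluster of a tree $T$. Restrict $T$ to each component and join the resulting trees arbitrarily.

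No pair of weight $H$ gets a larger smallest common cluster. By connectivity, some such pair is separated at the root of $T|Y$, and its cluster becomes strictly smaller. This saves at least $H$ in $\mathcal F^-$, which outweighs all other pairs. So every component is a cluster of every optimal tree.

Fix the trees inside the components. Triples with two points in the same component then contribute a constant to $\mathcal F^+$, and we ignore them. Below, $O(\cdot)$ hides factors that are polynomial in $\nu$ and independent of $M$.

*The heavy tree.* Without the chain, the average weights between $A$ and $B$, between $A$ and $C$, and between $B$ and $C$ are $8K$, $7.5K$ and $0$. Depending on how the three groups are resolved, the revenue is therefore $8KM^3$, $7.5KM^3$ or $0$, up to $O(M^2)$. For large $M$, every optimal tree induces $((A,B),C)$. The triples meeting all three heavy groups now contribute a constant as well.

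*The light points.* Each light point $x$ attaches to $((A,B),C)$ in one of five positions $\lambda_x$. Its triples with points from two different heavy groups contribute $M^2E_x(\lambda_x)+O(M)$. Its average weights to $A$ without the chain, to $B$ and to $C$ are $12K+a(x)$, $12K+b(x)$ and $14K$. Summing over the three pairs of groups gives these values.

| Position of $x$ | $E_x$ |
|---|---|
| sibling of $A$ | $36K+2a(x)+b(x)$ |
| sibling of $B$ | $36K+a(x)+2b(x)$ |
| sibling of $C$ | $36K$ |
| sibling of $A\cup B$ | $32K+a(x)+b(x)$ |
| sibling of $A\cup B\cup C$ | $15.5K$ |

Identify the first three positions with the labels. For light points $x,y$ in different positions $p,q$, the number of heavy groups whose points $k$ satisfy $xy|k$ depends only on $p$ and $q$. Call it $\pi(p,q)$, and put $\pi(p,p)=3$. This extends our earlier definition.

A triple $xy|k$ with $x,y$ light and $k$ heavy earns $MJ(x,y)$, while either other resolution earns at most $16K$. Triples of light points earn $O(M)$ in total. Hence the revenue is at most a constant plus $M^2\Psi(\lambda)+O(M)$, where
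$$\Psi(\lambda)=\sum_xE_x(\lambda_x)+\sum_{\{x,y\}\not\subseteq Z}J(x,y)\,\pi(\lambda_x,\lambda_y)$$
and the sums run over light points. Conversely, every $\lambda$ that is constant on $Z$ attains this value up to $O(M)$: put the light points of each position in one subtree. For large $M$, the positions in an optimal tree therefore come within less than $1$ of the maximum of $\Psi$ over such $\lambda$.

For large $K$, moving an item or all of $Z$ from one of the last two positions to $C$ increases $\Psi$ by at least $1$. The pair terms involving one $z\in Z$ total at most $3(6\nu)^2=108\nu^2$. So by (8), moving $Z$ from $A$ or $B$ to $C$ also gains at least $1$.

Thus only the three labels occur, and $Z$ has label $C$. The pair terms between $Z$ and an item $x$ now sum to $3mJ(z,x)$ if $\lambda_x=C$, and to zero otherwise. By (7), $\Psi$ equals $\Phi$ plus a constant on all such labellings. Since $\Phi$ is integer-valued, an optimal tree gives a maximizer of $\Phi$, and hence a maximum cut.

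*Passing to the plane.* All arc distances are multiples of $\xi/2$. Move each point by less than $\xi/10$ so that the points become distinct and, after scaling the circle to unit radius, rational. The rational parametrization of the circle does this with polynomially many bits. Distances that were different stay separated by at least $\xi/10$ before scaling.

Chord length increases with arc distance. So a non-increasing step function of Euclidean distance, with rational breakpoints, reproduces the same weights. Dividing by $H$ puts its values in $[0,1]$.

Before this division, all weights are polynomially bounded multiples of $1/3$. A fully polynomial approximation scheme with a sufficiently small inverse-polynomial error would therefore return an optimal tree. □
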